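# A Short Proof of Radial Rigidity for Exact Truncation in Time-Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\dot z=Az+Bu$ be a controllable finite-dimensional system, with the spectrum of $A$ in the closed left half-plane and controls in the Euclidean unit ball. Quan, Wang, Wang and Yan proved that three properties are equivalent: from every nonzero state, the time-optimal controls for small balls about the origin are restrictions of the time-optimal control for the origin; $BB^\top$ and $A+A^\top$ are scalar matrices; and the minimum time to the origin is a radial function. We give a short proof of their full theorem, including the passage from small balls to all radii below the norm of the initial state. The first and third properties both force the initial state of each extremal trajectory to be parallel to its initial adjoint vector. Differentiating this one relation in time gives both matrix identities.

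## 1. Introduction

**The problem.** Given $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, let $z(\cdot;x,u)$ solve
$$
\dot z=Az+Bu,\qquad z(0)=x. \tag{1.1}
$$
Controls are taken from the set $\mathcal U_{ad}$ of measurable $u:(0,\infty)\to\mathbb R^m$ with $|u(t)|\le1$ a.e. All vector norms are Euclidean. Two hypotheses are in force throughout:
$$
\operatorname{Re}\lambda\le0\quad\text{for every eigenvalue }\lambda\text{ of }A, \tag{H1}
$$
$$
\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n. \tag{H2}
$$

For $0\le\varepsilon<|x|$, the least time needed to reach the closed ball $\overline B_\varepsilon(0)$ is
$$
T_\varepsilon^*(x):=\inf\{t>0:\ |z(t;x,u)|\le\varepsilon\text{ for some }u\in\mathcal U_{ad}\}.
$$
Put $V_0(x):=T_0^*(x)$ for $x\ne0$, and $V_0(0):=0$.

It is classical that, under (H1) and (H2), this infimum is attained by a control which is unique a.e. on $(0,T_\varepsilon^*(x))$ and can be chosen piecewise continuous; see [5]. Following [4], we denote its left-continuous representative on $(0,T^*_\varepsilon(x)]$ by $u^*_{\varepsilon,x}$. These facts serve only to fix the notation, since each optimal control used below is identified directly.

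The pair $(A,B)$ has the *exact truncation property* if each $x\neq0$ admits an $\varepsilon_x\in(0,|x|)$ such that, whenever $0<\varepsilon<\varepsilon_x$,
$$
u^*_{\varepsilon,x}(t)=u^*_{0,x}(t),\qquad 0<t\le T^*_\varepsilon(x). \tag{1.2}
$$

**Motivation and significance.** Exact truncation means that a control designed for the origin stays optimal when a small terminal error is allowed. Quan, Wang, Wang and Yan [4] introduced this property and found all systems that have it. The hard part of their theorem is necessity. The threshold $\varepsilon_x$ may depend on $x$ in any way, so the hypothesis concerns only balls that a trajectory meets just before its end. In [4] the structure of $(A,B)$ is extracted by asymptotic analysis at that end. We instead carry the information back to the start of the trajectory, where it becomes a relation that needs only to be differentiated.

**Main results.** We reprove the following result, which is [4, Theorem 1.1].

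**Theorem 1.1 (Quan–Wang–Wang–Yan).** *Under (H1) and (H2), the following are equivalent.*

*(i) The pair $(A,B)$ has the exact truncation property.*

*(ii) For some $\beta>0$ and $a\le0$,*
$$
BB^\top=\beta I_n,\qquad A+A^\top=2aI_n. \tag{1.3}
$$

*(iii) There is a function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $V_0(x)=\Psi(|x|)$ for all $x\in\mathbb R^n$.*

*When they hold, (1.2) is valid for all $x\ne0$ and all $0<\varepsilon<|x|$.*

The proof also recovers the explicit formulas of [4, Corollaries 1.3 and 1.4].

**Corollary 1.2 (Optimal times).** *If (ii) holds and $0\le\varepsilon<|x|$, then*
$$
T^*_\varepsilon(x)=\int_\varepsilon^{|x|}\frac{d\rho}{\sqrt\beta-a\rho}.
$$

**Corollary 1.3 (Optimal feedback).** *Suppose that (ii) holds, and put $K(x):=-B^\top x/(\sqrt\beta\,|x|)$ for $x\ne0$. Then $u^*_{0,x}(t)=K(z(t;x,u^*_{0,x}))$ for $0<t<T_0^*(x)$. Furthermore,*
$$
\min_{|v|\le1}\langle\nabla V_0(x),Ax+Bv\rangle=-1,
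$$
*and $K(x)$ is the only minimizer.*

**Relation to previous work.** The description of time-optimal controls by supporting hyperplanes of reachable sets goes back to Bellman, Glicksberg and Gross [2]; see also Hermes and LaSalle [3]. Section 2 reproves the small part of that theory which we need. The optimality of pushing straight toward the origin when the drift preserves the norm is also old; see Athans, Falb and Lacoss [1]. Lemma 3.5 is a variant of it.

To our knowledge, the only earlier proof of Theorem 1.1 is the one in [4]. There the implication (i)$\Rightarrow$(ii) has three stages [4, Lemmas 3.1–3.3]. The first shows that $B^\top B$ is a multiple of a projection. The second improves this to $BB^\top=\beta I_n$. The third obtains the condition on $A$ from a second-order expansion of the trajectory at its final time. The implication (iii)$\Rightarrow$(ii) is proved separately [4, Lemmas 3.5 and 3.6].

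We borrow three devices from [4], and prove what we use of each:

- testing (i) on extremals with a prescribed adjoint vector [4, Lemma 2.2];
- shifting the terminal adjoint vector along $\operatorname{Ker}B^\top$, which leaves the direction of arrival unchanged [4, Lemma 3.2];
- reading off (1.3) from the matrix $e^{-At}BB^\top e^{-A^\top t}$ near $t=0$, which [4, Lemma 3.6] does under hypothesis (iii).

**Novelty and contributions.** The contribution is the proof, which is simpler in two respects.

*One relation gives both identities.* Let $z$ be an extremal trajectory with initial adjoint vector $p$. We compare the point-target and ball-target controls at time $0$ only. The comparison shows that $B^\top$ is injective, and then that $e^{A^\top s}z(s)$ lies on the fixed line $\mathbb Rp$ for a sequence of times $s$ approaching the final time. By analyticity, $z(0)\in\mathbb Rp$. Radiality gives the same relation by the Cauchy–Schwarz inequality, so one short argument finishes both (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(ii). The first and third stages of [4] disappear, and only an injectivity statement remains of the second.

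*One inequality gives all optimality statements.* Lemma 2.1 and its equality case yield the optimality of extremals, the necessary condition for ball targets, and the solution of the rigid case. We do not invoke the maximum principle, compactness of reachable sets, or a convergence theorem for optimal times.

## 2. An inequality and a realization lemma

We write the solution of (1.1) in the form
$$
e^{-At}z(t;x,u)=x+\int_0^te^{-As}Bu(s)\,ds. \tag{2.1}
$$
For $p\in\mathbb R^n\setminus\{0\}$ and $t\in\mathbb R$, set
$$
q_p(t):=B^\top e^{-A^\top t}p,\qquad u_p(t):=-\frac{q_p(t)}{|q_p(t)|},\qquad h_t(p):=\int_0^t|q_p(s)|\,ds,
$$
with $u_p(t):=0$ where $q_p(t)=0$. The function $q_p$ is real analytic. Its derivatives at $0$ are $\pm B^\top(A^\top)^kp$, and by (H2) they do not all vanish. Hence the zeros of $q_p$ are isolated, and $h_t(p)$ is strictly increasing in $t$.

**Lemma 2.1 (Support inequality).** *For $p\ne0$, $x\in\mathbb R^n$, $t>0$ and $u\in\mathcal U_{ad}$,*
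$$
\langle p,e^{-At}z(t;x,u)\rangle\ \ge\ \langle p,x\rangle-h_t(p). \tag{2.2}
$$
*Equality holds if and only if $u=u_p$ a.e. on $(0,t)$.*

*Proof.* By (2.1), the left side equals $\langle p,x\rangle+\int_0^t\langle q_p(s),u(s)\rangle\,ds$. The integrand is at least $-|q_p(s)|$. Where $q_p(s)\ne0$, it equals $-|q_p(s)|$ exactly when $u(s)=u_p(s)$. ∎

For $p\neq0$ and $T>0$, define
$$
x_{p,T}:=-\int_0^Te^{-At}Bu_p(t)\,dt=\int_0^T\frac{E(t)p}{|q_p(t)|}\,dt,
\qquad E(t):=e^{-At}BB^\top e^{-A^\top t}. \tag{2.3}
$$

**Lemma 2.2 (Realization of an adjoint vector).** *The state $x=x_{p,T}$ satisfies*
$$
\langle p,x\rangle=h_T(p)>0,\qquad T_0^*(x)=T,\qquad u^*_{0,x}=u_p\ \text{ a.e. on }(0,T).
$$

*Proof.* By (2.1), $z(T;x,u_p)=0$, so the equality case of (2.2) gives $\langle p,x\rangle=h_T(p)$. Suppose that $z(t;x,u)=0$ for some $t>0$ and $u\in\mathcal U_{ad}$. Then (2.2) reads $h_t(p)\ge h_T(p)$, so $t\ge T$. If $t=T$, then (2.2) is an equality, and $u=u_p$ a.e. on $(0,T)$. ∎

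## 3. Alignment lemmas and proof of Theorem 1.1

The proof passes through the *alignment condition*
$$
x_{p,T}\in\mathbb Rp\qquad\text{for all }p\ne0\text{ and }T>0. \tag{3.1}
$$
Lemmas 3.1 and 3.2 derive it from (i), and Lemma 3.3 derives it from (iii). Lemma 3.4 shows that it implies (ii). Lemma 3.5 leads from (ii) back to (i) and (iii).

**Lemma 3.1.** *Assume (i). Given $p\ne0$ and $T>0$, put*
$$
z(s):=z(s;x_{p,T},u_p),\qquad \varphi(s):=e^{A^\top s}z(s).
$$
*Then there are times $s_k\in(0,T)$ with $s_k\to T$ and*
$$
|B^\top p|\;B^\top\varphi(s_k)=|B^\top\varphi(s_k)|\;B^\top p. \tag{3.2}
$$

*Proof.* Write $x=x_{p,T}$. By Lemma 2.2, the only zero of $z$ in $[0,T]$ is $T$. Take $0<\varepsilon<\varepsilon_x$ and let $s:=T^*_\varepsilon(x)$. Since $|x|>\varepsilon$ and $z$ enters $\overline B_\varepsilon(0)$ before time $T$, we have $0<s<T$. In particular $\varphi(s)\ne0$. By (1.2) and Lemma 2.2, $|z(s)|\le\varepsilon$, and therefore $s\to T$ as $\varepsilon\downarrow0$. It remains to prove (3.2) at the time $s$.

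Every $u\in\mathcal U_{ad}$ satisfies $|z(s;x,u)|\ge\varepsilon$, for otherwise its trajectory would reach the ball before time $s$. So $z(s)$ is the point of least norm in the convex set $\{z(s;x,u):u\in\mathcal U_{ad}\}$, and hence
$$
\langle z(s),\,z(s;x,u)-z(s)\rangle\ge0,\qquad u\in\mathcal U_{ad}.
$$
In other words, $u_p$ minimizes $u\mapsto\langle\varphi(s),e^{-As}z(s;x,u)\rangle$. By Lemma 2.1, $u_p=u_{\varphi(s)}$ a.e. on $(0,s)$. Thus
$$
|q_p(t)|\,q_{\varphi(s)}(t)=|q_{\varphi(s)}(t)|\,q_p(t)\qquad\text{for a.e. }t\in(0,s).
$$
Both sides are continuous in $t$, so they agree at $t=0$. This is (3.2). ∎

**Lemma 3.2.** *Statement (i) implies (3.1).*

*Proof. Step 1. We show that $B^\top$ is injective.*

Let $B^\top w=0$. Since $B\ne0$, we can choose $\xi$ so that $v:=B^\top\xi$ is a unit vector. Then $Bv\neq0$, because $\langle\xi,Bv\rangle=1$. Put $c(T):=B^\top e^{A^\top T}Bv$. As $\langle v,c(0)\rangle=|Bv|^2>0$, there is $\delta>0$ with $c(T)\ne0$ for $0<T<\delta$.

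Fix such a $T$. For $\alpha\in\mathbb R$, take $p:=e^{A^\top T}(\xi+\alpha w)$. Then $q_p(T)=v$, so $p\neq0$, and $u_p$ is continuous near $T$ with $u_p(T)=-v$. In the notation of Lemma 3.1, $z(T)=0$ and $\dot z(T)=-Bv$, whence
$$
\frac{B^\top\varphi(s_k)}{T-s_k}\longrightarrow c(T).
$$
Dividing (3.2) by $T-s_k$ and letting $k\to\infty$ gives $|B^\top p|\,c(T)=|c(T)|\,B^\top p$. Therefore
$$
B^\top p=B^\top e^{A^\top T}\xi+\alpha\,B^\top e^{A^\top T}w\ \in\ [0,\infty)\,c(T)\qquad\text{for every }\alpha\in\mathbb R.
$$
A half-line contains no line, so $B^\top e^{A^\top T}w=0$. This holds for all $T\in(0,\delta)$. If $w$ were nonzero, $q_w$ would vanish on $(-\delta,0)$, although its zeros are isolated. Hence $w=0$.

*Step 2. We show that $x_{p,T}\in\mathbb Rp$ for arbitrary $p\ne0$ and $T>0$.*

By Step 1, $q_p$ has no zeros. Thus $u_p$ is real analytic on $\mathbb R$, and (2.1) extends $z$ and $\varphi$ to real analytic functions on $\mathbb R$. By Step 1 again, (3.2) gives $\varphi(s_k)\in\mathbb Rp$.

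For any $y\perp p$, the zeros of the analytic function $s\mapsto\langle y,\varphi(s)\rangle$ therefore accumulate at $T$, so this function vanishes identically. Taking $s=0$ gives $x_{p,T}=\varphi(0)\in\mathbb Rp$. ∎

**Lemma 3.3.** *Statement (iii) implies (3.1).*

*Proof.* Let $x=x_{p,T}$ and $y:=|x|\,p/|p|$. By (iii) and Lemma 2.2, $V_0(y)=V_0(x)=T$. By (2.2), $\langle p,y\rangle\le h_t(p)$ whenever $y$ can be steered to $0$ at time $t$. Taking the infimum over such $t$, we get
$$
|p|\,|x|=\langle p,y\rangle\le h_T(p)=\langle p,x\rangle.
$$
This forces equality in the Cauchy–Schwarz inequality, so $x\in\mathbb Rp$. ∎

**Lemma 3.4.** *Condition (3.1) implies (ii).*

*Proof.* Let $p\ne0$ and $T>0$. If $q_p(T)\ne0$, differentiating (2.3) with respect to $T$ and using (3.1) gives $E(T)p\in\mathbb Rp$. If $q_p(T)=0$, then $E(T)p=e^{-AT}Bq_p(T)=0$. So every nonzero vector is an eigenvector of $E(T)$, which means that $E(T)$ is a scalar matrix.

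Since this holds for all $T>0$, the matrices
$$
E(0)=BB^\top\qquad\text{and}\qquad E'(0)=-ABB^\top-BB^\top A^\top
$$
are scalar too. As $B\ne0$, the first is $\beta I_n$ with $\beta>0$. The second is then $-\beta(A+A^\top)$, so $A+A^\top=2aI_n$ for some real $a$. Finally, $na=\operatorname{tr}A\le0$ by (H1). ∎

**Lemma 3.5.** *If (ii) holds, then so does (iii), and (1.2) is valid whenever $0<\varepsilon<|x|$.*

*Proof.* The matrix $S:=A-aI_n$ is skew-symmetric, so $e^{At}=e^{at}e^{St}$ with $e^{St}$ orthogonal. Fix $x\ne0$, and put
$$
p:=\frac{x}{|x|},\qquad r(t):=e^{at}\Big(|x|-\sqrt\beta\int_0^te^{-as}\,ds\Big).
$$
By (1.3), $E(t)=\beta e^{-2at}I_n$ and $|q_p(t)|=\sqrt\beta\,e^{-at}$. Hence $e^{-At}Bu_p(t)=-\sqrt\beta\,e^{-at}p$, and (2.1) gives
$$
z(t;x,u_p)=r(t)\,e^{St}p. \tag{3.3}
$$
For arbitrary $u\in\mathcal U_{ad}$, Lemma 2.1 gives
$$
|z(t;x,u)|\ \ge\ e^{at}\langle p,e^{-At}z(t;x,u)\rangle\ \ge\ r(t), \tag{3.4}
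$$
and the last inequality is strict unless $u=u_p$ a.e. on $(0,t)$.

We have $r(0)=|x|$, and $r$ is eventually negative because $a\le0$. For $0\le\varepsilon<|x|$, let $t_\varepsilon$ be the first positive time at which $r$ equals $\varepsilon$. Then $t_\varepsilon\le t_0$. By (3.4), no control reaches $\overline B_\varepsilon(0)$ before $t_\varepsilon$. By (3.3) and (3.4), a control reaches it at time $t_\varepsilon$ exactly when it equals $u_p$ a.e. on $(0,t_\varepsilon)$. Since $u_p$ is continuous and $u^*_{\varepsilon,x}$ is left-continuous, we conclude that
$$
T^*_\varepsilon(x)=t_\varepsilon,\qquad u^*_{\varepsilon,x}=u_p\ \text{ on }(0,t_\varepsilon]. \tag{3.5}
$$
The control $u_p$ does not depend on $\varepsilon$, which proves (1.2). The time $t_0$ depends on $x$ only through $|x|$, which proves (iii). ∎

*Proof of Theorem 1.1.* By Lemmas 3.2 and 3.3, each of (i) and (iii) implies (3.1), and hence (ii) by Lemma 3.4. By Lemma 3.5, (ii) implies (i), (iii) and the last assertion of the theorem. ∎

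## 4. Proofs of the corollaries

We keep the notation of Lemma 3.5.

*Proof of Corollary 1.2.* On $[0,t_0]$ we have $r'=ar-\sqrt\beta<0$. Separating variables between $r(0)=|x|$ and $r(t_\varepsilon)=\varepsilon$ gives the stated integral for $t_\varepsilon$, and $t_\varepsilon=T^*_\varepsilon(x)$ by (3.5). ∎

*Proof of Corollary 1.3.* Since $-A^\top=-aI_n+S$, we have $u_p(t)=-B^\top e^{St}p/\sqrt\beta$. For $0<t<t_0$ we have $r(t)>0$, so the feedback formula follows from (3.3) and (3.5).

By Corollary 1.2, $\nabla V_0(x)=x/\big(|x|(\sqrt\beta-a|x|)\big)$ for $x\ne0$. With (1.3), this yields
$$
\langle\nabla V_0(x),Ax+Bv\rangle=\frac{a|x|-\sqrt\beta\,\langle K(x),v\rangle}{\sqrt\beta-a|x|}.
$$
As $|K(x)|=1$, the minimum over $|v|\le1$ is $-1$, and it is attained only at $v=K(x)$. ∎
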